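# Sharp Score-Error Amplification in Decentralized Langevin Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized diffusion samplers correct their candidates by Langevin steps driven by a sum of $n$ learned scores. We determine how accurate these scores must be when each local factor is a Gaussian smoothing of a distribution on a ball, with radius-to-noise ratio $\rho$. We construct instances in which an error that is exponentially small at every point moves the corrector's invariant law to total variation distance $1-o(1)$ from the product target. We also prove matching upper bounds that hold in every dimension. For $n\le3$, the worst-case amplification of uniform score error is $\exp(n\rho^2/12+O(\rho))$. For general $n$ and large $\rho$, it is $(n+1)^{\Theta(\rho^2)}$, whereas contraction and spectral-gap arguments lose $\exp(\Omega(n\rho^2))$. The constant $1/12$ comes from a connection with parameter modulation over the Gaussian channel. If the learned scores are gradients, the amplification is only $O(\rho)$. The same exponents govern the long-run squared Wasserstein error of calibrated product diffusion score tracking.

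## I. Introduction

We study *score-error amplification*, which measures how far the output of a decentralized Langevin corrector can move when each node's learned score is slightly wrong. The goal is to find the model accuracy that is necessary and sufficient for correct long-run sampling.

The question comes from calibrated product diffusion score tracking (CP-DST), proposed by Shi, Zhu, Chi, and Long [1] for offline edge optimization. Each of $n$ nodes trains a diffusion model on designs in a ball. The network then samples the product of the noised local distributions by tracking the sum of the learned scores. In the error bound of [1, Theorem 1], smaller steps and more corrections remove every term except the model term. That term is proportional to the total score error $\epsilon$ divided by a contraction rate of size $\exp(-\Omega(n\rho^2))$, where $\rho$ is the ratio of design radius to noise. The guarantee therefore asks for exponentially accurate models, with an exponent that grows linearly in the network size.

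Slow mixing alone does not force this requirement. For a two-mode target on the line, the corrector needs exponential time, yet a uniform error $\epsilon$ changes its invariant law by only $O(\rho\epsilon)$. We determine the true requirement, with the following contributions:

- We construct models whose error is at most $\exp(-n\rho^2/12+O(\rho))$ everywhere for $n\le3$, and at most $(n+1)^{-c\rho^2}$ for general $n$, while their invariant law is asymptotically singular to the target. Better calibration and additional mixing rounds do not change this law.
- We prove matching upper bounds. At fixed $\rho$, they require accuracy only inverse polynomial in $n$. For $n=1$, which is ordinary Langevin dynamics on a Gaussian mixture, the sharp exponent is $\rho^2/12$, while bounds based on a Poincaré or log-Sobolev constant cannot go below $\rho^2/4$.
- We transfer both bounds to the Wasserstein error of CP-DST. We also show that gradient models have amplification $O(\rho)$, which separates them exponentially from general vector-valued models.

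## II. Related Work

### A. Sampling with learned scores

Compositional diffusion samplers combine models by running Markov chain correction on summed scores [2]. A model may output a vector field directly, as in [1], or differentiate a learned energy [2], [3].

Lee, Lu, and Tan [4] and Cao et al. [5] show that small $L^2$ or $L^p$ error under the target does not protect Langevin dynamics. Gu et al. [6] examine stronger tail conditions on the error. These lower bounds place large errors on rare sets, whereas our errors are small everywhere. Koehler, Lee, and Vuong [7] obtain robustness under a higher-order spectral gap by starting from target samples and stopping early. In [1], no node holds samples of the product.

### B. Perturbation bounds and modulation

Bounds between diffusions with different drifts use contraction [8], sticky couplings [9], or Fisher information combined with a functional inequality [10]. For our targets, the coupling of [9] gives amplification $e^{n\rho^2/2}$ up to polynomial factors. The functional-inequality route loses at least $e^{n\rho^2/4-O(n\rho)}$ (Remark 2). For finite chains, entrywise perturbation bounds avoid the mixing time but depend on the number of states [11], [12]. Our upper bounds follow this idea and count the effective states of a product. They borrow level-set test functions from [13] and the random-order conditioning argument used in [14].

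Sending a real parameter along a long curve in signal space is classical [15]. With signal energy $r^2$ and unit Gaussian noise, Burnashev [16] proved that the optimal mean-square error is $e^{-r^2/6+o(r^2)}$; see also [17]. Our constant $1/12$ rests on his exponent. Our second construction uses the shift-map curves of analog coding [18]. The reductions between modulation and stationary bias, and the dependence on $n$, are new to our knowledge.

## III. System Model and Problem Formulation

### A. Local factors and learned scores

We fix one noise level and rescale its noise to have unit variance. Node $i$ has a probability measure $\nu_i$ on the ball $B(0,\rho)\subset\mathbb R^d$. In the notation of [1], $\rho=\alpha_t\max_iR_i/\sigma_t$. With $\gamma$ the standard Gaussian density, the local factors, their scores, and the target are
$$p_i=\nu_i*\gamma,\qquad s_i=\nabla\log p_i,\qquad \mu\propto\prod_{i=1}^np_i .$$
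We use the same symbol for a law and its density.

**Assumption 1 (Admissible models).** Each learned score $\hat s_i$ is Lipschitz and satisfies $\|x+\hat s_i(x)\|\le\rho$ for all $x$.

The exact scores have this property, and the bounded-residual architecture of [1] enforces it. An *instance* consists of a dimension, local measures, and admissible models. We write
$$\hat b=\sum_i\hat s_i,\qquad v=\hat b-\nabla\log\mu,\qquad \epsilon=\sum_i\sup_x\|\hat s_i(x)-s_i(x)\| .$$
Uniform accuracy implies the mean-square condition in [1, Assumption 2], so our lower bounds also apply under that condition.

### B. Corrector and amplification factor

With step size $\eta$ and shared standard Gaussian increments $\xi_k$, the CP-DST corrector is
$$\begin{aligned}x_i^{k+1}&=\textstyle\sum_jW^k_{ij}x_j^k+\eta ny_i^k+\sqrt{2\eta}\,\xi_k,\\ y_i^{k+1}&=\textstyle\sum_jW^k_{ij}y_j^k+\hat s_i(x_i^{k+1})-\hat s_i(x_i^k).\end{aligned}\tag{1}$$
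The matrices $W^k$ are doubly stochastic with $\sup_k\|W^k-\mathbf 1\mathbf 1^\top/n\|_2<1$. The initial variables have a fixed law with finite second moments and satisfy $\sum_iy_i^0=\sum_i\hat s_i(x_i^0)$.

As $\eta\to0$, the nodes follow the diffusion
$$dZ_t=\hat b(Z_t)\,dt+\sqrt2\,dB_t,\tag{2}$$
which has a unique invariant law $\hat\mu$. Theorem 3 makes this limit precise. The *amplification factor* is
$$\kappa_n(\rho)=\sup\frac{\operatorname{TV}(\hat\mu,\mu)}{\epsilon},$$
where the supremum ranges over all instances with $\epsilon>0$, in all dimensions. Throughout, $c$ and $C$ denote positive universal constants, and $O_n(\cdot)$ allows dependence on $n$.

## IV. A Modulation View of the Problem

### A. The product as a Gaussian channel

Following the latent representation in [1], let $X$ and $U=(U_1,\dots,U_n)$ have joint law proportional to
$$\prod_{i=1}^n\gamma(x-u_i)\,\nu_i(du_i)\,dx.\tag{3}$$
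Then $X\sim\mu$. Given $X=x$, the $U_i$ are independent, with laws $\nu_{i,x}\propto\gamma(x-u)\nu_i(du)$. Given $U$, the law of $X$ is $q_{\bar U}$, where $\bar U=n^{-1}\sum_iU_i$ and $q_u=\mathcal N(u,I/n)$. Thus $\sqrt nX$ is the output of a unit-noise Gaussian channel whose input has norm at most
$$r=\sqrt n\,\rho .$$

Intuitively, suppose that $\mu$ lies near a curve of length $\ell$. A tangential error $\epsilon$ changes the log-density along the curve by about $\epsilon\ell$, unless the diffusion takes shortcuts. Traversing the curve takes time $\ell^2$. If its $\ell$ segments are nearly orthogonal, each pair offers a shortcut at rate $e^{-r^2/4}$. Shortcuts are then negligible up to $\ell^3\approx e^{r^2/4}$, which suggests the exponent $r^2/12$.

### B. Decodable loops

We identify $\mathbb R^d$ with $\mathbb C^{d/2}$ and write $|t|$ for the distance to zero in $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $R_t$ multiply each complex coordinate by $e^{\mathrm iat}$, where the integer frequency $a\in[1,\ell]$ depends on the coordinate. A *loop* is an orbit $u(t)=R_tu(0)$. For a resolution $w>0$, we define
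$$\omega_x(dt)\propto e^{\langle x,u(t)\rangle}dt,\qquad P(x)=(\omega_x\otimes\omega_x)\{|s-t|>w\}.$$
Small $P(x)$ means that $x$ determines a position on the loop to resolution $w$.

**Lemma 1 (Decodable loops amplify errors).** Fix $n$ and let $\rho\to\infty$. Suppose that $\mu$ is invariant under every $R_t$, that $d$ and $\|u(0)\|$ are bounded by a polynomial in $\rho$, and that
$$w\le e^{-\rho},\qquad \ell^2\int P^2\,d\mu<e^{-3\rho}.\tag{4}$$
Then there is a Lipschitz field $v$ with $\sup_x\|v(x)\|\le\rho\|u(0)\|w$ such that the models $\hat s_i=s_i+v/n$ give $\operatorname{TV}(\hat\mu,\mu)\to1$.

*Proof.* See Appendix B.

These models are admissible for radius $\rho+1$. Running a construction with $\rho-1$ in place of $\rho$ restores Assumption 1 and changes its exponent by $O_n(\rho)$. We make this adjustment without further mention.

## V. Hard Instances

### A. Shared loop

We take $m=\lceil4\rho^4\rceil$, an integer $\ell\le e^{\rho^2}$, and
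$$u(t)=\frac{\rho}{\sqrt m}\big(e^{\mathrm ia_1t},\dots,e^{\mathrm ia_mt}\big).$$
Appendix C selects frequencies $a_l\in\{1,\dots,\ell\}$ such that
$$\|u(s)-u(t)\|^2\ge2\rho^2-12\rho\quad\text{whenever }|s-t|\ge\rho/\ell.\tag{5}$$
Every $\nu_i$ is the law of $u(t)$ for uniform $t$.

### B. Geared loop

A large network can build a longer loop from heterogeneous factors. We split the design into $k$ blocks and force each block to turn $b$ times as fast as the preceding one. Each constraint involves only two blocks, so the node enforcing it spends its whole radius on few coordinates and resolves them finely.

For $n$ above a universal constant $n_0$, we set
$$k=\lfloor(n/2)^{1/3}\rfloor,\quad m=2\Big\lfloor\frac{\rho^2}{80k}\Big\rfloor,\quad b=\lfloor k^{m/30}\rfloor,\quad \Delta=\frac{k^{-1/5}\sqrt m}{4}.$$
A design is $x=(x_1,\dots,x_k)\in(\mathbb C^m)^k$, so $d=2km\le\rho^2/20$. Appendix D selects a curve $z(t)=(e^{\mathrm ia_lt})_{l\le m}$, with $a_l\in\{1,\dots,4b\}$, such that
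$$\|z(s)-z(t)\|\le\Delta\ \Longrightarrow\ |s-t|\le\frac1{4b}.\tag{6}$$
We define
$$Z(t)=(z(t),z(bt)),\qquad H(y)=\int_{\mathbb T}e^{-\sqrt k\,\|y-Z(t)\|^2/2}\,dt .$$

*Link nodes.* For each $j<k$, we assign $k^2$ nodes the law of the vector that equals $\sqrt kZ(t)$ on blocks $j,j+1$ and zero elsewhere, with $t$ uniform. Its squared norm is $d\le\rho^2$. Writing $y_j=(x_j,x_{j+1})$, the corresponding factor is proportional to $\gamma(x)e^{\sqrt k\|y_j\|^2/2}H(y_j)$. The $n_1=k^2(k-1)\le n/2$ link factors therefore have product proportional to
$$e^{-x^\top Qx/2}\prod_{j<k}H(y_j)^{k^2}.$$
The matrix $Q$ is scalar on each block, and $0\preceq Q\preceq n_1I$ because $2\sqrt k\le k-1$.

*Balancing nodes.* The other $n_2=n-n_1$ nodes cancel the quadratic term. Let $\Sigma=I+Q/n_2\preceq2I$ and $V\sim\mathcal N(0,\Sigma)$. Each of these nodes holds the law of $V$ reweighted by $e^{\|V\|^2/2}\mathbf 1\{\|V\|\le\rho\}$. Completing the square shows that its factor is proportional to
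$$e^{x^\top Qx/(2n_2)}\chi(x),\qquad \chi(x)=\mathbb P(\|V+\Sigma x\|\le\rho).$$
The resulting target is
$$\mu(x)\propto\chi(x)^{n_2}\prod_{j<k}H(y_j)^{k^2}.\tag{7}$$
It is invariant under the rotations that generate the loop
$$\Gamma(t)=\big(z(t),z(bt),\dots,z(b^{k-1}t)\big),$$
whose frequencies are at most $\ell=4b^k$.

## VI. Theoretical Results

### A. Necessary score accuracy

**Theorem 1 (Lower bounds).** For every fixed $n$, there are instances indexed by $\rho\to\infty$ with $\operatorname{TV}(\hat\mu,\mu)\to1$ and the following errors.

1. If $n\le3$, then $\epsilon\le\exp(-n\rho^2/12+C\rho)$. The local factors are identical and $d=O(\rho^4)$.
2. For every $n$, $\epsilon\le(n+1)^{-c\rho^2}$. If $n\ge n_0$, then $d\le\rho^2$.

*Proof.* See Appendices C and D for parts (1) and (2), respectively.

**Remark 1 (Scope of the examples).** The local measures can be given bounded densities with a common support, as in [1]. We convolve each with the uniform law on a tiny ball and mix in a tiny multiple of the uniform law on $B(0,\rho+1)$. This preserves invariance and, by continuity, condition (4). The theorem concerns guarantees that are uniform in time. Over a horizon $T$, Girsanov's theorem limits the effect of the error to $\epsilon\sqrt{T/8}$ in total variation.

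### B. Sufficient score accuracy

**Theorem 2 (Upper bounds).** Every instance with $\rho\ge1$ satisfies
$$\operatorname{TV}(\hat\mu,\mu)\le Cn^{3/2}\rho^4\,\mathcal M\,\epsilon,$$
where
$$\mathcal M=\min\Big\{e^{n\rho^2/12+C\sqrt n\rho},\ \ (e^4n)^{\rho^2},\ \ (e+en\rho^2/d)^{d/2}\Big\}.$$

*Proof.* See Appendix E.

The first two terms match the two parts of Theorem 1. The third shows that amplification is polynomial in fixed dimension, and that the geared loop uses the smallest possible order of dimension.

**Corollary 1 (Amplification exponents).** For $n\in\{1,2,3\}$,
$$\log\kappa_n(\rho)=\frac{n\rho^2}{12}+O(\rho).$$
For every $n$ and all $\rho\ge\rho_0(n)$,
$$c\rho^2\log(n+1)\le\log\kappa_n(\rho)\le\rho^2(\log n+5).$$

**Remark 2 (Uniform accuracy is needed in Theorem 2).** Take $d=1$, let every $\nu_i$ be uniform on $\{\pm(\rho-1)\}$, and set $v(x)=(1-|x|)_+$. The mode weights change from $1:1$ to approximately $1:e$, although
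$$\int v^2\,d\hat\mu\le e\,\mu([-1,1])\le e^{-n\rho^2/2+O(n\rho)}.$$
Thus root-mean-square error can be amplified by $e^{n\rho^2/4-O(n\rho)}$. Testing with a primitive of $v$ gives the same lower bound for the square root of the Poincaré constant.

### C. Consequences for CP-DST

Let $A_n(\rho)$ be the smallest constant such that $W_2^2(\hat\mu,\mu)\le A_n(\rho)\epsilon$ for all instances. This is the form of the model term in [1, Theorem 1].

**Theorem 3 (Optimal model term).** For every instance and every node $i$, the iterates (1) satisfy
$$\lim_{\eta\to0}\limsup_{k\to\infty}W_2(\operatorname{Law}(x_i^k),\hat\mu)=0.$$
Moreover, Corollary 1 holds with $A_n$ in place of $\kappa_n$.

**Proposition 1 (Gradient models).** If every $\hat s_i$ is a gradient field, then $\operatorname{TV}(\hat\mu,\mu)\le(2\rho+\sqrt2)\,\epsilon$.

*Proof.* See Appendix F for both results.

Hence the exponential requirement arises only from non-conservative errors. Differentiating a learned local energy removes it without changing the messages in (1).

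## VII. Conclusion

We determined the uniform score accuracy needed for Langevin correction of a product of smoothed bounded factors. The amplification exponent is $n\rho^2/12$ to leading order for at most three nodes, and has order $\rho^2\log(n+1)$ in general. Under uniform accuracy, the model term of CP-DST can therefore be improved from exponential to polynomial in $n$. Its exponential dependence on $\rho^2$ is unavoidable for general admissible models and disappears for gradient models. The leading constant for $n\ge4$, and the exact growth in $n$ at fixed $\rho$, remain open.

## Appendix A. Analytical Preliminaries

### A. Standard facts

The Gaussian law $q_u$ satisfies the Poincaré, log-Sobolev, and transport inequalities [19]
$$\operatorname{Var}_{q_u}f\le\frac1n\int\|\nabla f\|^2dq_u,\quad \operatorname{Ent}_{q_u}f^2\le\frac2n\int\|\nabla f\|^2dq_u,\quad W_2^2(\cdot,q_u)\le\frac2n\operatorname{KL}(\cdot\|q_u).\tag{8}$$
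By [20, Theorem 1.2], a measure on $B(0,\rho)$ convolved with $\mathcal N(0,I/n)$ has Poincaré constant at most $e^{4r^2}/n$. Representation (3) thus gives
$$\operatorname{Var}_\mu f\le e^{4r^2}\mathcal E(f),\qquad \mathcal E(f):=\frac1n\int\|\nabla f\|^2d\mu.\tag{9}$$

Variation of constants in (2) shows that a sample of $\hat\mu$ can be coupled within distance $\rho$ of a sample of $q_0$. In particular, $\hat b\in L^2(\hat\mu)$. Since $\hat b$ is Lipschitz, $\hat\mu$ has a positive $C^1$ density, and $\int\|\nabla\log\hat\mu\|^2d\hat\mu\le\int\|\hat b\|^2d\hat\mu$ [21, Chapters 1 and 3]. We write
$$g=\log(\hat\mu/\mu).$$

### B. Level sets and rare sets

The next lemma localizes the Fisher-information bound of [10] to level sets.

**Lemma 2 (Level-set inequality).** Let $\lambda$ be a smooth positive probability density for which $v_\lambda=\hat b-\nabla\log\lambda$ is bounded, and set $g_\lambda=\log(\hat\mu/\lambda)$. For every Borel function $\psi\ge0$,
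$$\int\psi(g_\lambda)\|\nabla g_\lambda\|^2d\lambda\le\int\psi(g_\lambda)\|v_\lambda\|^2d\lambda .$$

*Proof.* Stationarity gives $\int\langle\nabla g_\lambda-v_\lambda,\nabla\varphi\rangle d\hat\mu=0$ for $\varphi\in C_c^1$. Since $\nabla g_\lambda\in L^2(\hat\mu)$, a cutoff extends this identity to bounded $C^1$ functions with $\nabla\varphi\in L^2(\hat\mu)$.

For continuous compactly supported $\psi\ge0$, take $\varphi=\Psi(g_\lambda)$ with $\Psi'=\psi$. Cauchy–Schwarz gives the claimed inequality with $\hat\mu$ as the integrating measure. This is an inequality between two finite measures on $\mathbb R$, so it extends to all Borel $\psi\ge0$. Replacing $\psi(s)$ by $e^{-s}\psi(s)$ changes the integrating measure to $\lambda$. ∎

**Lemma 3 (Rare sets).** Every Borel set $E$ satisfies $\hat\mu(E)\le e^{r^2}\mu(E)^{1/4}$.

*Proof.* We use Herbst's argument with $\lambda=q_0$, for which $\|v_\lambda\|\le n\rho$. Let $f$ be $g_\lambda$ clipped to $[-T,T]$. Lemma 2 and (8) give
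$$\operatorname{Ent}_\lambda e^{\theta f}\le\frac{\theta^2r^2}2\int e^{\theta f}d\lambda .$$
Hence $\theta^{-1}\log\int e^{\theta f}d\lambda$ has derivative at most $r^2/2$. Integrating over $\theta\in[1,2]$ and letting $T\to\infty$ gives $\int(\hat\mu/q_0)^2dq_0\le e^{r^2}$.

Cauchy–Schwarz now yields $\hat\mu(E)^2\le e^{r^2}q_0(E)$. It also yields $q_0(E)^2\le e^{r^2}q_u(E)$ for $\|u\|\le\rho$. Averaging over $u=\bar U$ proves the claim. ∎

### C. A modulation bound

The exponent below is Burnashev's [16]. We include a proof because we use the explicit remainder.

**Lemma 4.** Let $\mathcal J\subset\mathbb Z$ be finite, $r\ge1$, and $\|u_j\|\le r$ for $j\in\mathcal J$. Let $G$ be standard Gaussian. If a function $h$ satisfies $\mathbb E(h(u_j+G)-j)^2\le200$ for all $j\in\mathcal J$, then $|\mathcal J|\le e^{r^2/12+Cr}$.

*Proof.* Composing $h$ with a 1-Lipschitz map, we may assume $\mathcal J=\{1,\dots,M\}$. Appending a coordinate that $h$ ignores, we may assume $\|u_j\|=r$.

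**Step 1: Pairwise distances.** Thresholding $h$ distinguishes $i$ from $j$ with error probability at most $800/(i-j)^2$. Every test has worst-case error at least the Gaussian tail at $\|u_i-u_j\|/2$, which exceeds $(c/r)e^{-\|u_i-u_j\|^2/8}$. With $s=\lceil C\sqrt r\rceil$, we obtain
$$\|u_i-u_j\|^2\ge16\log(|i-j|/s).$$
In particular, $\log M=O(r^2)$.

**Step 2: Decoding at half amplitude.** For a finite family of points, let $W(x)=\int\max_a\gamma(y-x_a)\,dy$. This is the number of points times the optimal probability of identifying a uniformly chosen point from a noisy observation. We claim that
$$W\big((u_j/2)_{j\le M}\big)\ge Me^{-Cr}.\tag{10}$$

Set $b=\lceil e^r\rceil$. We may assume $M\ge2sb^2$, since otherwise the lemma holds. Let $k$ be the largest integer with $sb(2b)^k\le M$, so $k=O(r)$. For $a\in\{0,\dots,b-1\}^k$, define
$$j(a)=1+sb\sum_{l=0}^{k-1}2a_l(2b)^l,\qquad x_a=\tfrac12u_{j(a)},\qquad y_a=\sqrt{2\log b}\sum_{l=0}^{k-1}\mathbf e_{(a_l,\dots,a_{k-1})},$$
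where the vectors $\mathbf e$ are orthonormal. If $l$ is the highest position where $a$ and $a'$ differ, then $|j(a)-j(a')|\ge sb^{l+1}$. Step 1 gives
$$\|x_a-x_{a'}\|^2\ge4(l+1)\log b=\|y_a-y_{a'}\|^2 .$$

Appending a common coordinate to a family leaves $W$ unchanged, so we may give both families the same norm $\varrho$. Then $W(x)=e^{-\varrho^2/2}\mathbb E\exp\max_a\langle G,x_a\rangle$. Slepian's inequality [22] states that, at equal variances, smaller covariances make the maximum of a centered Gaussian vector stochastically larger. Hence $W(x)\ge W(y)$.

We decode $y_a+G$ from the highest digit downward, choosing the largest of $b$ coordinates at each level. The correct coordinate exceeds $\sqrt{2\log b}$ with probability $1/2$. Independently, the other $b-1$ stay below this value with probability at least $1/2$. Different levels use different coordinates, so $W(y)\ge(b/4)^k\ge8^{-k}M/(2sb^2)$. This proves (10).

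**Step 3: Summing pairwise errors.** Let $D_1,\dots,D_M$ be optimal decoding regions for the points $u_j/2$. By (10), the expected number of indices with $G+u_j/2\in D_j$ is at least $Me^{-Cr}$. For a large constant $C'$, discarding indices with $|\langle G,u_j\rangle|>C'r^2$ removes at most half of this expectation. We group the remaining indices by $\lfloor\langle G,u_j\rangle\rfloor$ and let $S(G)$ be a largest group. After enlarging $C$, we have $\mathbb E|S|\ge Me^{-Cr}$.

The set $E_{ij}=\{\xi+(u_i+u_j)/2:\ i,j\in S(\xi)\}$ is symmetric in $i,j$ and lies in $u_i/2+D_j$. For fixed $i$, these sets are therefore disjoint. At the point of $E_{ij}$ given by $\xi$, the Gaussian densities centered at $u_i$ and $u_j$ are both at least $\gamma(\xi)e^{-\|u_i-u_j\|^2/8-1/2}$. Since $(h-i)^2+(h-j)^2\ge(i-j)^2/2$, summing the mean-square errors gives
$$200M\ge c\,\mathbb E\sum_{i,j\in S(G)}(i-j)^2e^{-\|u_i-u_j\|^2/8}.$$

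Suppose that $|S|\ge2r^2$. Over distinct pairs in $S$, the average of $\|u_i-u_j\|^2$ is at most $2r^2|S|/(|S|-1)\le2r^2+2$. The average of $\log|i-j|$ is at least $\log(|S|/(4e))$. By Jensen's inequality, the inner sum is at least $c|S|^4e^{-r^2/4}$. Consequently,
$$M^4e^{-4Cr}\le\mathbb E|S|^4\le16r^8+CMe^{r^2/4},$$
which proves the lemma. ∎

## Appendix B. Proof of Lemma 1

**Step 1: The error field.** Let $\zeta(x)=\int e^{\mathrm it}\omega_x(dt)$ and $h=\rho\operatorname{Re}\zeta$. Then $\zeta(R_\tau x)=e^{\mathrm i\tau}\zeta(x)$, $|h|\le\rho$, and $h$ has bounded Hessian. Moreover,
$$\nabla h(x)=\frac\rho2\iint(\cos s-\cos t)(u(s)-u(t))\,\omega_x(ds)\,\omega_x(dt),$$
so $\|\nabla h\|\le\rho\|u(0)\|(w+2P)$. We define $v$ as the projection of $\nabla h$ onto the ball of radius $\rho\|u(0)\|w$. This field is Lipschitz, and $\|v-\nabla h\|\le2\rho\|u(0)\|P$.

**Step 2: Comparison along orbits.** Lemma 2 with $\lambda\propto e^h\mu$ and $\psi=1$ gives
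$$\|\nabla(g-h)\|_{L^2(\mu)}\le2\rho e^\rho\|u(0)\|\,\|P\|_{L^2(\mu)}.$$
Let $X\sim\mu$, let $\tau$ be independent and uniform on $[-\pi,\pi]$, and set $X'=R_\tau X$. Each $R_tX$ has law $\mu$ and speed at most $\ell\|X\|$. Thus $D=(g-h)(X')-(g-h)(X)$ satisfies
$$\mathbb E|D|\le\pi\ell\,\|X\|_{L^2}\|\nabla(g-h)\|_{L^2(\mu)}\le\rho^{O_n(1)}e^{-\rho/2},$$
where we used (4) and $\|X\|_{L^2}\le\rho+\sqrt d$.

**Step 3: Asymptotic singularity.** We have $1-|\zeta|^2\le w^2/2+2P$, so $|\zeta(X)|\ge1/2$ with probability tending to one. On this event, invariance makes $\arg\zeta(X)$ uniform. Set $\delta=\rho^{-1/4}$ and consider
$$E=\{|\zeta(X)|\ge1/2,\ \ |\arg\zeta(X)|\ge2\delta,\ \ g(X)\ge-\log\rho\}.$$
Given $E$, we have $|\arg\zeta(X')|\le\delta$ with probability $\delta/\pi$. In that case,
$$h(X')-h(X)\ge\tfrac\rho2(\cos\delta-\cos2\delta)\ge\sqrt\rho/2 .$$
Hence either $|D|>1$ or $g(X')\ge\sqrt\rho/2-\log\rho-1$. Since $\mathbb Ee^{g(X')}=1$, Markov's inequality gives
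$$\frac\delta\pi\,\mathbb P(E)\le\mathbb E|D|+\rho\,e^{1-\sqrt\rho/2}.$$
It follows that $\mathbb P(E)\to0$, and therefore $\mathbb P(g(X)\ge-\log\rho)\to0$. Thus $1-\operatorname{TV}(\hat\mu,\mu)=\mathbb E\min\{1,e^{g(X)}\}\to0$. ∎

## Appendix C. Proof of Theorem 1(1)

**Step 1: Frequencies.** Choose the $a_l$ independently and uniformly from $\{1,\dots,\ell\}$, and set $K(t)=m^{-1}\sum_l\cos(a_lt)$. Summing a geometric series gives $|\mathbb EK(t)|\le\pi/(\ell|t|)$. Hoeffding's inequality gives $\mathbb P(|K(t)-\mathbb EK(t)|>1/\rho)\le2e^{-2\rho^2}$.

Both $K$ and $\mathbb EK$ are $\ell$-Lipschitz. A union bound over $N=\lceil7\rho\ell\rceil$ equally spaced points therefore yields frequencies with $|K(t)|\le6/\rho$ whenever $|t|\ge\rho/\ell$. Since $\langle u(s),u(t)\rangle=\rho^2K(s-t)$, this proves (5).

**Step 2: Arcs.** Divide $\mathbb T$ into $N$ equal arcs with midpoints $t_j$. On each arc, $u$ moves by at most one. Let $f_j(x)$ be the average of $\gamma(x-u(t))$ over arc $j$, and let $F=\sum_jf_j$. Then $\mu\propto F^n$, and $\omega_x$ gives arc $j$ mass $f_j/F$.

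Write $j\sim k$ if $|t_j-t_k|<\rho/\ell$. Each arc has at most $D=O(\rho^2)$ such neighbors, including itself. At a given $x$, let $f_*=f_{j^*}$ be the largest $f_j$, and set $T=\sum_{k\not\sim j^*}f_k$. With $w=3\rho/\ell$,
$$P\le\frac{2T}F,\qquad P\le\frac1{F^2}\sum_{j\not\sim k}f_jf_k.\tag{11}$$
For real exponents with $\sum_a\theta_a=n$, completing the square gives
$$\int\prod_a\gamma(x-y_a)^{\theta_a}dx=Z_n\exp\Big(-\frac1{2n}\sum_{a<a'}\theta_a\theta_{a'}\|y_a-y_{a'}\|^2\Big),\tag{12}$$
where $Z_n=\int\gamma^n$. In particular,
$$\int F^n\ge\sum_j\int f_j^n\ge NZ_ne^{-n/4}.\tag{13}$$

**Step 3: A bound for all $n\ge2$.** By (11), $\int F^nP$ is at most the sum of $\int\prod_af_{j_a}$ over tuples $(j_1,\dots,j_n)$ with $j_1\not\sim j_2$. There are $O_n(N^qD^n)$ tuples whose entries form $q$ connected components under $\sim$.

If $q\ge2$, at least $(q-1)n/2$ pairs lie in different components. By (5) and (12), such a tuple contributes at most $Z_ne^{-(q-1)\rho^2/2+O_n(\rho)}$. If $q=1$, the inequality $\sum_{a<a'}\|y_a-y_{a'}\|^2\ge n\|y_1-y_2\|^2/2$ bounds its contribution by $Z_ne^{-\rho^2/2+O(\rho)}$. For $N\le e^{\rho^2/2}$, division by (13) gives
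$$\ell^2\int P^2d\mu\le\ell^3e^{-\rho^2/2+O_n(\rho)}.$$
Thus (4) holds with $\ell=\lfloor e^{\rho^2/6-C_n\rho}\rfloor$ for a suitable $C_n$. This is the required length for $n=2$.

**Step 4: The cases $n=1,3$.** Let $\Sigma_2=\sum_{j\not\sim k}(f_jf_k)^{n/2}$. Let $\Sigma_3$ be the sum of $f_jf_kf_l$ over ordered triples of pairwise non-neighboring arcs. For $n=1$, (11) gives $FP^2\le2T\le2\Sigma_2$.

For $n=3$, first suppose that $F\ge4Df_*$. Two independent draws from the weights $f_j/F$ are then neighbors with probability at most $1/4$. Hence $F^3\le4\Sigma_3$. Otherwise,
$$F^3P^2\le16Df_*T^2\le16D\Big(\Sigma_3+Df_*\sum_{k\not\sim j^*}f_k^2\Big)\le16D^2(\Sigma_3+\Sigma_2).$$

By (5) and (12), $\int\Sigma_3\le N^3Z_3e^{-\rho^2+O(\rho)}$. To integrate $\Sigma_2$, write $\gamma_j=\gamma(\cdot-u(t_j))$ and use
$$2\sqrt{f_jf_k}\le f_j\sqrt{\gamma_k/\gamma_j}+f_k\sqrt{\gamma_j/\gamma_k}.$$
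After multiplication by the integer power $(f_jf_k)^{(n-1)/2}$, each term is an average of products of the form (12). These products have total exponent $n/2$ within distance one of $u(t_j)$, and total exponent $n/2$ within distance one of $u(t_k)$. Hence $\int\Sigma_2\le N^2Z_ne^{-n\rho^2/4+O(\rho)}$. Division by (13) gives
$$\ell^2\int P^2d\mu\le e^{O(\rho)}\Big(\ell^3e^{-n\rho^2/4}+\mathbf 1\{n=3\}\,\ell^4e^{-\rho^2}\Big).$$

For every $n\le3$, condition (4) therefore holds with $\ell=\lfloor e^{n\rho^2/12-C\rho}\rfloor$. Lemma 1 gives $\epsilon\le3\rho^3/\ell$, completing the proof. ∎

## Appendix D. Proof of Theorem 1(2)

For $n<n_0$, Appendix C gives $\epsilon\le e^{-\rho^2/13}$ for large $\rho$, which suffices. We now use the geared loop. Throughout, $k$ exceeds a universal constant and $\rho$ is large in terms of $n$.

**Step 1: The block curve.** Let $\theta=k^{-1/5}$. Set $a_l=1$ for $l\le m/2$, and choose the other frequencies independently and uniformly from $\{1,\dots,4b\}$.

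Suppose that $\|z(t)-z(0)\|\le\Delta+1$. Since $\Delta+1\le\theta\sqrt m/\pi$ and $|e^{\mathrm i\phi}-1|\ge2|\phi|/\pi$ on $\mathbb T$, at most $m/4$ coordinates have $|a_lt|>\theta$. Hence $|t|\le\theta$, and at least $m/4$ random coordinates satisfy $|a_lt|\le\theta$.

Fix $t$ with $1/(4b)\le|t|\le\theta$. The progression $t,2t,\dots,4bt$ meets at most $4b|t|/(2\pi)+2$ translates of $[-\theta,\theta]$ by $2\pi\mathbb Z$, each in at most $3\theta/|t|$ points. Thus $\mathbb P(|a_lt|\le\theta)\le7\theta$, and
$$\mathbb P(\|z(t)-z(0)\|\le\Delta+1)\le2^{m/2}(7\theta)^{m/4}=(28\theta)^{m/4}.$$
The curve $z$ is $4b\sqrt m$-Lipschitz, so a net of $O(b\sqrt m)$ points in $\{|t|\ge1/(4b)\}$ suffices. Since $b\sqrt m(28\theta)^{m/4}\le\sqrt m(28^{1/4}k^{-1/60})^m\to0$, a union bound proves (6).

If $|t|\le1/(4b^j)$, then $|b^jt|=b^j|t|$. Applying (6) block by block therefore gives
$$\|Z(s)-Z(t)\|\le\Delta\Rightarrow|s-t|\le\frac1{4b^2},\qquad \|\Gamma(s)-\Gamma(t)\|\le\Delta\Rightarrow|s-t|\le\frac1\ell.\tag{14}$$

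**Step 2: Link densities.** Let $\delta(y)$ be the distance from $y$ to the curve $Z$, attained at $t^*$. The triangle inequality gives
$$\|y-Z(t)\|^2\ge\tfrac12\delta(y)^2+\tfrac18\|Z(t)-Z(t^*)\|^2.$$
By (14),
$$H(y)\le e^{-\sqrt k\,\delta(y)^2/4}\Big(\frac1{2b^2}+2\pi e^{-k^{1/10}m/256}\Big)\le b^{-2}e^{-\sqrt k\,\delta(y)^2/4}.$$
The curve $Z$ has speed at most $6b^2\sqrt m$. Integrating over $|t-t^*|\le1/(6b^2\sqrt m)$ gives
$$H(y)\ge(3b^2\sqrt m)^{-1}e^{-\sqrt k(\delta(y)^2+1)}.$$
Set $\beta=k^{5/2}$ and $S(x)=\sum_{j<k}\delta(y_j)^2$. By (7), a constant multiple $\tilde\mu$ of $\mu$ satisfies
$$\chi^{n_2}e^{-\beta S-O_n(\log\rho)}\le\tilde\mu\le e^{-\beta S/4}.$$

**Step 3: Concentration near the constraints.** On the ball $\|x-\Gamma(0)\|^2\le d/2$, we have $\|x\|^2\le2d$. Hence $\mathbb E\|V+\Sigma x\|^2\le10d\le\rho^2/2$ and $\chi(x)\ge1/2$. Also, $S(x)\le2\|x-\Gamma(0)\|^2$. Gaussian integration over this ball gives
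$$\int\tilde\mu\ge\beta^{-d/2}e^{-O_n(\log\rho)}.$$
Since $\delta(y)^2\ge\|y\|^2/2-2m$, we have $S(x)\ge\|x\|^2/2-d$ everywhere. Thus $\int e^{-\beta S/8}\le\int e^{-S}\le e^{2d}$, and
$$\mu(S>\Delta^2/100)\le\exp\Big(-\frac{\beta\Delta^2}{800}+2d+\frac d2\log\beta+O_n(\log\rho)\Big)\le\ell^{-3}.$$
The last inequality holds because $\beta\Delta^2=k^{21/10}m/16$, whereas $d\log\beta$ and $\log\ell$ are $O(km\log k)$.

**Step 4: From local constraints to the loop.** Suppose that $S(x)\le\Delta^2/100$. For $j<k$, let $Z(t_j)$ be a nearest point to $y_j$, and set $t_k=bt_{k-1}$. Then $\sum_{j\le k}\|x_j-z(t_j)\|^2\le S(x)$.

Both $z(bt_j)$ and $z(t_{j+1})$ lie within $\Delta/10$ of $x_{j+1}$. By (6), $t_{j+1}=bt_j+\tau_j$ in $\mathbb T$ for a real number $\tau_j$ with $|\tau_j|\le1/(4b)$. Set $t=t_1+\sum_{j<k}b^{-j}\tau_j$. Induction gives
$$b^{j-1}t=t_j+\sum_{l=j}^{k-1}b^{j-1-l}\tau_l,\qquad\text{so}\qquad|b^{j-1}t-t_j|\le\frac1{2b^2}.$$
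Consequently, $\|x-\Gamma(t)\|\le\Delta/10+2\sqrt{km}/b\le\Delta/8$.

**Step 5: Decoding.** We apply Lemma 1 with $u=\beta\Gamma$ and $w=2/\ell$, so that $\omega_x(ds)\propto e^{-\beta\|x-\Gamma(s)\|^2/2}ds$. Take $x$ and $t$ from Step 4. By (14), $\|x-\Gamma(s)\|\ge7\Delta/8$ when $|s-t|>1/\ell$. Since $\Gamma$ has speed at most $\ell\rho$, this distance is at most $\Delta/4$ on an arc of length $1/(\ell\rho)$. Therefore
$$P(x)\le2\omega_x\{|s-t|>1/\ell\}\le4\pi\ell\rho\,e^{-\beta\Delta^2/4}\le\ell^{-3}.$$
Together with Step 3, this gives $\ell^2\int P^2d\mu\le2/\ell$. Finally,
$$\log\ell\ge\frac{km\log k}{31}\ge c\rho^2\log(n+1).$$
Thus (4) holds, and Lemma 1 gives $\epsilon\le2\beta\rho^2/\ell$. Decreasing $c$ completes the proof. ∎

## Appendix E. Proof of Theorem 2

We may assume $\epsilon>0$. Set $Y=\sqrt n\,g/\epsilon$. For piecewise $C^1$ Lipschitz functions $\phi$, Lemma 2 with $\lambda=\mu$ gives
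$$\mathcal E(\phi(Y))\le\int\phi'(Y)^2\,d\mu.\tag{15}$$
Step 1 turns a large spread of $Y$ into many functions with disjoint supports and small energy. Steps 2–4 bound their number in three ways.

**Step 1: Disjoint test functions.** Fix $t\ge1$ and $a<a'$ such that $\mu(Y\le a)\ge e^{-t}$ and $\mu(Y\ge a')\ge e^{-t}$. Set $\Lambda=4r^2+2t$. A ramp from zero to one across a unit interval $I\subset[a,a']$, evaluated at $Y$, has variance at least $e^{-2t}$. Hence (9) and (15) give $\mu(Y\in I)\ge e^{-\Lambda}$.

Place $K=\lfloor(a'-a)/(4\Lambda+8)\rfloor$ disjoint open intervals of length $4\Lambda+8$ in $[a,a']$, with centers $c_j$. In bounding $K$, we may assume $K\ge1$. Define
$$\theta=e^{-\Lambda/2-1},\qquad f_j=\big(e^{-|Y-c_j|/4}-\theta\big)_+,\qquad z_j=\int f_j^2\,d\mu .$$
The sets $\{f_j>0\}$ are disjoint, and $f_j\ge1/2$ when $|Y-c_j|\le1/2$. Thus
$$1\ge z_j\ge\tfrac14\mu(|Y-c_j|\le\tfrac12)\ge\tfrac14e^{-\Lambda}\ge\theta^2.\tag{16}$$
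By (15), $\sqrt{\mathcal E(f_j)}\le(\sqrt{z_j}+\theta)/4$, so
$$\mathcal E(f_j)\le z_j/4.\tag{17}$$

**Step 2: Counting by dimension.** Under (3), inequalities (8) and (17) give $\mathbb E\big(\int f_j\,dq_{\bar U}\big)^2\ge3z_j/4$. The functions $f_j/\sqrt{z_j}$ are orthonormal in $L^2(\mu)$. Bessel's inequality and $\mu=\mathbb Eq_{\bar U}$ yield
$$\frac34K\le\mathbb E\int\frac{q_{\bar U}^2}{\mu}\,dx\le\int\sup_{\|u\|\le r}\gamma(x-u)\,dx\le(e+er^2/d)^{d/2}.$$
The last step uses $\|x-u\|^2\ge\|x\|^2/(1+\alpha)-r^2/\alpha$ with $\alpha=r^2/d$.

**Step 3: Counting by local information.** In this step, $J$ is uniform on $\{1,\dots,K\}$, and $(X,U)$ given $J=j$ has law (3) reweighted by $f_j(X)^2/z_j$. Then $J$ is a function of $X$, and the law of $U$ given $X$ is unchanged. By (8) and (17),
$$I(J;X\mid U)+\mathbb E\operatorname{KL}(\operatorname{Law}(X\mid U)\|q_{\bar U})=\mathbb E\operatorname{KL}(\operatorname{Law}(X\mid J,U)\|q_{\bar U})\le\tfrac12 .$$
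The first term equals $H(J\mid U)$, and the transport inequality applies to the second. Hence
$$\log K\le I(X;U)+\tfrac12,\qquad \mathbb E\big\|\mathbb E[X\mid U]-\bar U\big\|^2\le1/n.\tag{18}$$

Fix $S\subset\{1,\dots,n\}$ and $i\notin S$. Let $X'$ be a conditionally independent copy of $X$ given $U_S$. Convexity of relative entropy gives
$$I(X;U_i\mid U_S)\le\mathbb E\operatorname{KL}(\nu_{i,X}\|\nu_{i,X'})=\mathbb E\langle X,U_i-\mathbb E[U_i\mid U_S]\rangle .$$
The equality holds because $\nu_{i,x}$ is an exponential family with natural parameter $x$, and the two log-normalizers cancel in expectation. The last expression vanishes for $i\in S$. With $V_S=\mathbb E\|\bar U-\mathbb E[\bar U\mid U_S]\|^2$, summation and (18) give
$$\sum_{i\notin S}I(X;U_i\mid U_S)\le n\,\mathbb E\langle X,\bar U-\mathbb E[\bar U\mid U_S]\rangle\le nV_S+\sqrt{nV_S}.$$

Let $V_j$ be the average of $V_S$ over sets of size $j$. Then $V_0\le\rho^2$. For $1\le j<n$, we estimate $\bar U$ by the mean of the revealed vectors. The variance formula for sampling without replacement gives $V_j\le\rho^2(n-j)/(j(n-1))$. Revealing the $U_i$ in uniformly random order, we obtain
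$$I(X;U)\le\sum_{j=0}^{n-1}\frac{nV_j+\sqrt{nV_j}}{n-j}\le\rho^2(\log n+3)+6\rho .$$
For $n\ge2$, we used $\frac n{n-1}\sum_{j=1}^{n-1}j^{-1}\le\log n+2$ and $\sum_{j=1}^{n-1}(j(n-j))^{-1/2}\le\pi$. Since $6\rho\le\rho^2+9$, we conclude that $K\le e^{10}(e^4n)^{\rho^2}$.

**Step 4: Counting by modulation.** We return to law (3). By (16), there are a number $z$ and $M\ge K/(\Lambda+3)$ indices with $z\le z_j\le ez$. Relabel them $1,\dots,M$ in increasing order of $c_j$, and define
$$h=\sum_{j=1}^M\min\{1,(Y-c_j+\tfrac12)_+\}.$$
Then $h\in[j-1,j]$ on $\{f_j>0\}$. Inequalities (15) and (16) give $\mathcal E(h)\le4ezM$.

For $\|u\|\le\rho$, set
$$A_j(u)=\int f_j^2\,dq_u>0,\qquad B_j(u)=\operatorname{Var}_{q_u}f_j,\qquad V(u)=\operatorname{Var}_{q_u}h .$$
Expectations below are over $u=\bar U$. By (8) and (17), $\mathbb EB_j\le\mathbb EA_j/4$. Since $\sum_jA_j\le1$, we also have $\sum_j\mathbb E[A_jV]\le\mathbb EV\le4ezM$. At least $M/2$ indices therefore satisfy $\mathbb E[A_jV]\le8e\,\mathbb EA_j$. For each of them,
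$$\mathbb E\big[4B_j+A_jV/(8e)\big]\le2\,\mathbb EA_j .$$
Hence some $u_j\in B(0,\rho)$ has $B_j(u_j)\le A_j(u_j)/2$ and $V(u_j)\le16e$.

Cauchy–Schwarz gives $q_{u_j}(f_j>0)\ge1-B_j(u_j)/A_j(u_j)\ge1/2$. The mean of $h$ under $q_{u_j}$ is therefore within $\sqrt{32e}$ of $[j-1,j]$, and
$$\int(h-j)^2\,dq_{u_j}\le16e+(1+\sqrt{32e})^2\le200 .$$
After rescaling by $\sqrt n$, Lemma 4 applies to these indices. Thus $K\le2(\Lambda+3)e^{r^2/12+Cr}$.

**Step 5: Total variation.** Steps 1–4 give $a'-a\le C\mathcal M(r^2+t)^2$. Let $y_0$ be a median of $Y$ under $\mu$. For every $t\ge1$, the event
$$\{|Y-y_0|>C\mathcal M(r^2+t)^2\}$$
has $\mu$-probability at most $2e^{-t}$. By Lemma 3, its $\hat\mu$-probability is at most $2e^{r^2-t/4}$. Integrating these tails bounds the mean of $|Y-y_0|$ by $C\mathcal Mr^4$ under both laws.

For every Borel set $E$,
$$\hat\mu(E)-\mu(E)=\int_E\int_{E^c}\big(1-e^{g(y)-g(x)}\big)\,\mu(dy)\,\hat\mu(dx).$$
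Thus independent samples $\hat X\sim\hat\mu$ and $X\sim\mu$ satisfy
$$\operatorname{TV}(\hat\mu,\mu)\le\mathbb E|g(\hat X)-g(X)|.\tag{19}$$
The right-hand side is at most $C\mathcal Mr^4\epsilon/\sqrt n$, which proves Theorem 2. ∎

## Appendix F. Proofs of Theorem 3 and Proposition 1

**Step 1: Long-run law.** Double stochasticity in (1) gives
$$\bar x^{k+1}=\bar x^k+\eta\sum_i\hat s_i(x_i^k)+\sqrt{2\eta}\,\xi_k,$$
where $\bar x^k$ is the network average. By [1, Theorem 1(2)], whose proof uses only Assumption 1 about the models, $\limsup_k\|x_i^k-\bar x^k\|_{L^2}=O(\eta^{3/2})$. Thus $\bar x^k$ is an Euler scheme for (2) with long-run drift error $O(\eta^{3/2})$. For $n\eta\le1$, unrolling writes it as the sum of a vector of norm at most $\rho$, a centered Gaussian with covariance at most $2I/n$, and a term that vanishes in $L^2$.

Fix a horizon $T$. By Grönwall's inequality, for large $k$ the iterate $\bar x^{k+\lceil T/\eta\rceil}$ is within $O(\sqrt\eta)$ in $L^2$ of the solution of (2) started at $\bar x^k$ and run for time $T$. The constant depends on $T$ and the instance.

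A diffusion with constant noise and a Lipschitz drift that is strictly dissipative at large distances contracts $W_1$ exponentially, up to a constant factor [23]. Letting $k\to\infty$, then $\eta\to0$, and then $T\to\infty$ proves convergence to $\hat\mu$ in $W_1$. The decomposition above gives uniform fourth moments apart from the vanishing term, which upgrades this convergence to $W_2$.

**Step 2: Upper bound on $A_n$.** Lemma 2 with $\psi(s)=e^s$ gives $\int\|\nabla g\|^2d\hat\mu\le\epsilon^2$. Reweight (3) by $e^{g(X)}$. Then $X\sim\hat\mu$, and the law of $\bar U$ changes by at most $\operatorname{TV}(\hat\mu,\mu)$. By (8), $\mathbb EW_2^2(\operatorname{Law}(X\mid U),q_{\bar U})\le\epsilon^2/n^2$. A maximal coupling of the two laws of $\bar U$ gives
$$W_2(\hat\mu,\mu)\le\epsilon/n+2\rho\sqrt{\operatorname{TV}(\hat\mu,\mu)} .$$
Since $\epsilon\le2n\rho$, we obtain $A_n\le4\rho+8\rho^2\kappa_n$, and Theorem 2 applies.

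**Step 3: Lower bound on $A_n$.** We have
$$-\nabla^2\log\mu=nI-\sum_i\operatorname{Cov}(\nu_{i,x})\succeq-r^2I.$$
Under this curvature bound, the HWI inequality [24] states that
$$\operatorname{KL}(\hat\mu\|\mu)\le W_2(\hat\mu,\mu)\,\|\nabla g\|_{L^2(\hat\mu)}+\frac{r^2}2W_2^2(\hat\mu,\mu).$$
On the instances of Theorem 1, Pinsker's inequality makes the left-hand side at least $2-o(1)$, while $\|\nabla g\|_{L^2(\hat\mu)}\le\epsilon\to0$. Hence $W_2(\hat\mu,\mu)\ge1/r$ and $A_n\ge1/(r^2\epsilon)$ for large $\rho$. This completes Theorem 3.

**Step 4: Gradient models.** If $v=\nabla\phi$, then $\hat\mu\propto e^\phi\mu$, so $g$ is $\epsilon$-Lipschitz. Each of $\hat X$ and $X$ lies within $\rho$ of a sample of $q_0$, and these two samples can be taken independent. By (8), $\operatorname{Var}_{q_0}g\le\epsilon^2/n$. Inequality (19) gives $\operatorname{TV}(\hat\mu,\mu)\le(2\rho+\sqrt{2/n})\epsilon$, proving Proposition 1. ∎

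## References

[1] Z. Shi, B. Zhu, K. Chi, and S. Long, "Decentralized predictor–corrector sampling for offline edge optimization," arXiv:2611.39648, 2026.

[2] Y. Du et al., "Reduce, reuse, recycle: Compositional generation with energy-based diffusion models and MCMC," in *Proc. ICML*, 2023.

[3] T. Salimans and J. Ho, "Should EBMs model the energy or the score?" in *ICLR Workshop on Energy-Based Models*, 2021.

[4] H. Lee, J. Lu, and Y. Tan, "Convergence for score-based generative modeling with polynomial complexity," in *Proc. NeurIPS*, 2022.

[5] D. Y. Cao, A. Y. Chen, K. Sridharan, and Y. Wu, "On the robustness of Langevin dynamics to score function error," arXiv:2603.11319, 2026.

[6] A. Gu, K. Tian, H. Yang, and Y. Zhu, "The tractability landscape of sampling with inexact scores," arXiv:2607.19004, 2026.

[7] F. Koehler, H. Lee, and T.-D. Vuong, "Efficiently learning and sampling multimodal distributions with data-based initialization," arXiv:2411.09117, 2024.

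[8] J. H. Huggins and J. Zou, "Quantifying the accuracy of approximate diffusions and Markov chains," in *Proc. AISTATS*, 2017.

[9] A. Eberle and R. Zimmer, "Sticky couplings of multidimensional diffusions with different drifts," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 55, 2019.

[10] V. I. Bogachev, A. I. Kirillov, and S. V. Shaposhnikov, "The Kantorovich and variation distances between invariant measures of diffusions and nonlinear stationary Fokker–Planck–Kolmogorov equations," *Math. Notes*, vol. 96, 2014.

[11] C. A. O'Cinneide, "Entrywise perturbation theory and error analysis for Markov chains," *Numer. Math.*, vol. 65, 1993.

[12] E. Thiede, B. Van Koten, and J. Weare, "Sharp entrywise perturbation bounds for Markov chains," *SIAM J. Matrix Anal. Appl.*, vol. 36, 2015.

[13] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan, "Improved Cheeger's inequality: Analysis of spectral partitioning algorithms through higher order spectral gap," in *Proc. STOC*, 2013.

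[14] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[15] J. M. Wozencraft and I. M. Jacobs, *Principles of Communication Engineering*. Wiley, 1965, ch. 8.

[16] M. V. Burnashev, "On the minimum attainable mean-square error for parameter transmission over a white Gaussian channel," *Probl. Inf. Transm.*, vol. 21, no. 4, 1985.

[17] N. Weinberger and N. Merhav, "Lower bounds on parameter modulation–estimation under bandwidth constraints," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[18] V. A. Vaishampayan and S. I. R. Costa, "Curves on a sphere, shift-map dynamics, and error control for continuous alphabet sources," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[19] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[20] J.-B. Bardet, N. Gozlan, F. Malrieu, and P.-A. Zitt, "Functional inequalities for Gaussian convolutions of compactly supported measures: Explicit bounds and dimension dependence," *Bernoulli*, vol. 24, 2018.

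[21] V. I. Bogachev, N. V. Krylov, M. Röckner, and S. V. Shaposhnikov, *Fokker–Planck–Kolmogorov Equations*. AMS, 2015.

[22] D. Slepian, "The one-sided barrier problem for Gaussian noise," *Bell Syst. Tech. J.*, vol. 41, 1962.

[23] A. Eberle, "Reflection couplings and contraction rates for diffusions," *Probab. Theory Related Fields*, vol. 166, 2016.

[24] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, vol. 173, 2000.
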